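# A Discrete-time Blended Dynamics Theorem with One Coupling Step per Node Update and Logarithmic Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time blended dynamics theorem of Kim, Lee, Lee and Shim makes a heterogeneous network follow a weighted average of its node dynamics within $\epsilon$. It inserts on the order of $\log(1/\epsilon)$ coupling steps between node updates. We give a different algorithm for which one coupling step suffices for every $\epsilon$. We assume that the network mixes at a geometric rate $\rho$, that the node maps are bounded and Lipschitz on bounded sets uniformly in time, and that the blended dynamics is incrementally exponentially stable, with known bounds on the constants. Messages have $O(\log(1/\epsilon))$ bits, and estimates arrive after $\log(1/\epsilon)/\log(1/\theta)+O(1)$ rounds for any fixed $\theta\in(\rho,1)$. Among deterministic algorithms, this message length has optimal order, and no $\theta<\rho$ is possible in the worst case over directed networks. With messages that grow linearly in time, the algorithm also follows solutions with a known bound when the blended dynamics has growth rate $\gamma\ge1$, provided that the number $k$ of coupling steps satisfies $\gamma\rho^k<1$. This threshold is sharp in the same worst-case sense.

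## 1 Introduction

A distributed algorithm is easier to design when the whole network can be described by one low-dimensional system. The blended dynamics approach supplies such a description. In continuous time, strongly coupled heterogeneous agents approximately follow the average of their vector fields, if that average is stable (Kim et al., 2016; Panteley and Loría, 2017; Lee and Shim, 2020). A designer can therefore choose the average first and distribute its terms afterwards.

Kim et al. (2022) carried this idea to discrete time. In their *multi-step coupling*, each node update is followed by $K-1$ averaging steps with a weight matrix $W$:

$$x[t+1]=W^{K-1}\operatorname{col}\big(f_1(t,x_1[t]),\dots,f_N(t,x_N[t])\big),\qquad x_i\in\mathbb R^n. \tag{1}$$

With $p$ and $q$ the right and left Perron vectors of $W$, the blended dynamics is

$$s[t+1]=\sum_{i=1}^N q_if_i(t,p_is[t])=:f_s(t,s[t]). \tag{2}$$

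Their Theorem 1 assumes that (2) is contractive and that the $f_i$ are globally Lipschitz. It gives, for every $\epsilon>0$ and all sufficiently large $K$,

$$\limsup_{t\to\infty}\|x_i[t]-p_is[t]\|\le\epsilon\quad\text{for all } i. \tag{3}$$

The growth of $K$ is inherent in (1). Already for constant maps $f_i$ of size at most one, the worst error is at least $|\lambda_2|^{K-1}$, where $\lambda_2$ is the eigenvalue of $W$ with second largest modulus. Higher accuracy thus means that the network processes its data more slowly.

Later work also obtains accuracy by slowing down. Heo et al. (2026) merge the node and coupling updates into one iteration, for time-invariant maps. They scale the node update by a small factor and approximate a continuous-time blended dynamics on a rescaled time axis, with an error bound of the order of that factor. Jeong et al. (2026) slow down continuous-time agents to tolerate delays. Finite-time consensus (Sundaram and Hadjicostis, 2007) would make the averaging in (1) exact, but it is tied to a fixed matrix and can take on the order of $N$ steps per update. Pipelined and multi-stage consensus (Habibi et al., 2015; Franceschelli and Gasparri, 2019) accept a new input in every round, but they average external signals. In (2), the next quantities to be averaged depend on the unfinished result of the previous average.

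In this paper, the agents overcome this dependence by averaging small *tables of values* of $f_i(t,\cdot)$ before $s[t]$ is known. The tables are refined as the estimate of $s[t]$ improves. We obtain the following.

- For incrementally exponentially stable blended dynamics, (3) holds with $K=2$ for every $\epsilon$, with messages of $O(\log(1/\epsilon))$ bits (Theorems 1 and 2). Estimates arrive with a latency of $O(\log(1/\epsilon))$ rounds, as in (1), but a new one arrives in every round. Theorem 1 needs neither differentiability nor a global Lipschitz bound, and it allows switching weights with common Perron vectors.
- For solutions with a known bound, stability can be replaced by $\gamma\rho^{K-1}<1$ if messages may grow linearly in time (Theorem 3). Here $\rho$ is the mixing rate of the network and $\gamma$ is the growth rate of (2). The Lipschitz constants of individual nodes do not enter this condition.
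- The latency exponent, the orders of both message lengths, and the threshold are optimal in the worst case among deterministic algorithms (Theorem 4).

The construction borrows several devices: pipelining from the works above, the injection of increments from dynamic consensus (Zhu and Martínez, 2010), and the refinement of whole trajectories from waveform relaxation (Lelarasmee et al., 1982). It also uses sum-preserving rounding (Frasca et al., 2009), shrinking quantizers (Brockett and Liberzon, 2000; Thanou et al., 2013), and transmission modulo an integer (Lu and De Sa, 2020). Hu and Liang (2026) average the system matrices of linear agents and require this averaging to outpace the unstable modes. Their condition is the closest precedent for our threshold, and a similar principle underlies anytime coding (Sahai and Mitter, 2006). What we add is a way to average time-varying nonlinear maps near an unknown trajectory, using tables of fixed size, at any rate $\theta>\rho$.

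### 1.1 Notation and useful facts

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbf 1$ for the vector of ones. Floors and residues are taken componentwise. An $N\times N$ matrix acts blockwise on $y=\operatorname{col}(y_1,\dots,y_N)$, and $q^\top y=\sum_iq_iy_i$.

A system $s[t+1]=f(t,s[t])$ has *growth rate* $\gamma>0$, with constant $G\ge1$, if any two solutions starting at any time $\tau\ge0$ satisfy

$$\|s[t]-s'[t]\|\le G\gamma^{t-\tau}\|s[\tau]-s'[\tau]\|,\qquad t\ge\tau .$$

The case $\gamma<1$ is incremental exponential stability.

**Lemma 1.** *Let $s$ solve such a system, and let $\zeta[t+1]=f(t,\zeta[t])+d[t]$. Then*

$$\|\zeta[t]-s[t]\|\le G\gamma^{t-\tau}\|\zeta[\tau]-s[\tau]\|+G\sum_{j=\tau}^{t-1}\gamma^{t-1-j}\|d[j]\|.$$

*Proof.* The solutions through $(j,\zeta[j])$ and $(j+1,\zeta[j+1])$ differ at time $t$ by at most $G\gamma^{t-1-j}\|d[j]\|$. Sum over $j$, and compare the solution through $(\tau,\zeta[\tau])$ with $s$. ∎

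## 2 Blended Dynamics Theorem with Single-step Coupling

Communication takes place in synchronous rounds $r=0,1,\dots$, with nonnegative weight matrices $W_r=[w_{ij}[r]]$. In each round, every agent broadcasts one message. Agent $i$ receives the messages of those $j$ with $w_{ij}[r]>0$ and knows the corresponding weights. Local arithmetic is exact.

There are $k:=K-1\ge1$ rounds per node update. The map $f_i(t,\cdot)$ becomes available to agent $i$ just before round $kt$. An estimate of $p_is[t+1]$ has *latency* $a$ if it is computed right after round $kt+a-1$. For example, (1) has latency $K-1$.

**Assumption 1.** There are positive vectors $p,q$ and constants $C,\chi\ge1$, $\rho\in(0,1)$ such that

$$W_rp=p,\qquad q^\top W_r=q^\top,\qquad q^\top p=q^\top\mathbf 1=1,\qquad 1/\chi\le p_i\le\chi,$$

and $\|W_{r+a-1}\cdots W_r-pq^\top\|\le C\rho^a$ for all $r,a\ge0$. An empty product is $I$.

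**Assumption 2.** The blended dynamics (2) has growth rate $\gamma$ with constant $G$.

**Assumption 3.** There are nondecreasing functions $M,L$ such that, for all $i,t$ and $\|x\|,\|y\|\le b$,

$$\|f_i(t,x)\|\le M(b),\qquad \|f_i(t,x)-f_i(t,y)\|\le L(b)\|x-y\|.$$

We call $C,\rho,\chi,G,\gamma,M,L$ the *data*. The designer knows the data, but the agents need no identifiers and need not know $N$, $p$, $q$ or the graph.

**Lemma 2.** *The hypotheses of Theorem 1 of Kim et al. (2022) imply Assumptions 1–3 with $\gamma<1$, constant $L$, and any $\rho\in(|\lambda_2|,1)$.*

*Proof.* There, $W_r=W$ is primitive with spectral radius one. Its Perron vectors can be normalized as above without changing the trajectories $p_is$. For $a\ge1$ we have $W^a-pq^\top=(W-pq^\top)^a$, and $W-pq^\top$ has spectral radius $|\lambda_2|$. This gives Assumption 1. Their contraction condition makes $f_s(t,\cdot)$ a uniform contraction in a fixed norm $\|H\cdot\|_2$, which gives Assumption 2. Their boundedness and global Lipschitz conditions give Assumption 3. ∎

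We now describe the algorithm. It uses a rate $\theta\in(\rho,1)$, numbers $E\ge R>0$, positive integers $S,Q,T,D$, and an integer $\nu\in\{0,\dots,k\}$. The choice $\nu=0$ is for stable blended dynamics, and $D$ is used only in that case.

Let $h_a$ be the largest integer power of two not exceeding $\theta^a$, and put $\lfloor x\rfloor_a=h_a\lfloor x/h_a\rfloor$. The grids $h_a\mathbb Z^n$ are nested, and

$$\theta^a/2<h_a\le\theta^a,\qquad \big\lfloor\lfloor x\rfloor_a\big\rfloor_{a-1}=\lfloor x\rfloor_{a-1}. \tag{4}$$

**Scale estimate.** The agents estimate $p$ by a scalar recursion started from $u=\mathbf 1$. In the $a$-th round of a run, agent $i$ broadcasts $\lfloor u_i\rfloor_a$, and the update is $u\leftarrow u+(W_r-I)\lfloor u\rfloor_a$. The estimate $\omega_i$ is obtained by clipping one of these numbers to $[1/\chi,\chi]$.

If $\nu>0$, there is a single run, and the current broadcast is used. If $\nu=0$, the run restarts every $D$ rounds. The number from the most recent $D$-th round is then used, and it is repeated in every message. Before the first run is complete, this number is arbitrary.

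**Rounded coupling step with mesh $h$.** Suppose that each agent holds $y_i\in\mathbb R^n$, and let $\hat y_i=h\lfloor y_i/h\rfloor$. Agent $j$ broadcasts only $\hat y_j/h \bmod Q$. Agent $i$ decodes this as the point of $h\mathbb Z^n$ with these residues that is coordinatewise nearest to $(\omega_j/\omega_i)y_i$. Using the decoded points, it sets

$$y_i\leftarrow y_i-\hat y_i+\sum_jw_{ij}[r]\,\hat y_j . \tag{5}$$

**Tables.** For each $t$, agent $i$ keeps two tables $Y_i^a[t]$ and $F_i^a[t]$. The *age* $a$ counts the rounds since $f_i(t,\cdot)$ became available. A table has $S^n$ slots, each holding a vector in $\mathbb R^n$, and is zero at age $0$. At age $a$, a point $v\in h_a\mathbb Z^n$ addresses the slot $v/h_a \bmod S$.

Agent $i$ also keeps estimates $z_i^a[t]$ of $s[t]$. In round $kt+a-1$, it advances the tables of time $t$ to age $a$ as follows.

1. *Refine.* The window $z_i^{a-1}[t]+[-Sh_a/2,Sh_a/2)^n$ contains exactly one point $v\in h_a\mathbb Z^n$ for each slot. For these points, set
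$$F_i^a[t](v)=f_i(t,\omega_iv),\qquad U_i(v)=F_i^a[t](v)+\big(Y_i^{a-1}[t]-F_i^{a-1}[t]\big)(\lfloor v\rfloor_{a-1}). \tag{6}$$
2. *Couple.* Apply (5) with mesh $h_a$ to $U_i$, slot by slot, and call the result $Y_i^a[t]$. It defines a local model of $f_s(t,\cdot)$, in which $\omega_i$ has its value from this round:
$$g_{i,t}^a(x)=Y_i^a[t](\lfloor x\rfloor_a)/\omega_i .$$

All active tables are advanced simultaneously and share one broadcast. If $\nu=0$, tables stop at age $D$. Otherwise they never stop.

**Estimates.** Set $z_i^a[t]=0$ if $t=0$ or $E\theta^a\ge R$. In all other cases, the agent replays the last $\ell=\min\{T,t\}$ node updates on its own models:

$$z_i^a[t]=g_{i,t-1}^{a}\circ g_{i,t-2}^{a+\nu}\circ\cdots\circ g_{i,t-\ell}^{a+\nu(\ell-1)}\big(z_i^{a+\nu\ell-1}[t-\ell]\big). \tag{7}$$

Since $\nu\le k$, everything in (7) is available after round $k(t-1)+a-1$. The agent then outputs $x_i^a[t]=\omega_iz_i^a[t]$, which has latency $a$.

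**Theorem 1.** *Let Assumptions 1–3 hold with $\gamma<1$. Fix $\theta\in(\rho,1)$ and take $\nu=0$. There are parameters $R,E,S,Q,T$ and a constant $c\ge1$, depending only on $n$, $\theta$ and the data, with the following property. For every $K\ge2$, every $D\ge1$, arbitrary initial memory contents, and every solution $s$ of (2),*

$$\|x_i^a[t]-p_is[t]\|\le c\,\theta^a+\chi G\gamma^t\|s[0]\|\qquad\text{for all } i,\ \ t\ge cD,\ \ 1\le a\le D. \tag{8}$$

*Each message has at most $cD$ bits. In particular, for every $\epsilon\in(0,1)$, the outputs $x_i=x_i^D$ satisfy (3) with*

$$K=2,\qquad D=\left\lceil\frac{\log(c/\epsilon)}{\log(1/\theta)}\right\rceil .$$

Theorem 1 separates two quantities that coincide in (1): the number of rounds per node update and the latency. Taking $D=K-1$ recovers the conclusion (3) of Kim et al. Taking $K=2$ instead gives the same error bound and latency while performing $D$ times as many node updates. Each broadcast is then only a constant factor longer than one state vector written to precision $\epsilon$.

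**Remark 1.** For $K=2$, the estimate of $p_is[t+1]$ appears after $D-1$ further node updates have begun. Theorem 4(a) shows that such a lag is unavoidable in general. It disappears if each agent can evaluate its own map $D-1$ steps ahead.

**Remark 2.** For $\nu=0$, the proof uses only that tables are opened in chronological order. It therefore also allows $b$ node updates per round, with $cD$ replaced by $cbD$ in the message length and the waiting time. Since the initial memory is arbitrary, the theorem also applies afresh after agents join or leave, provided that they share the round counter and the same data remain valid.

The idea behind Theorem 1 is as follows; the proof is in Appendix A. At age $a$, the agents know $s[t]$ within $O(\theta^a)$. A fixed number of grid points therefore covers the uncertainty. The agents' windows differ, but they all contain the points near $s[t]$, and modular addressing places each such point in the same slot at every agent. Refinement changes these entries by only $O(\theta^a)$, while coupling removes disagreement at the faster rate $\rho$. Each model is thus within $O(\theta^a)$ of $f_s$ near the trajectory, with a constant that does not depend on the window size. The sequential part of the computation, (7), is then done locally, where it costs no rounds.

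The constant $c$ contains the factor $S^n$. For globally Lipschitz maps, a variant with one vector in place of each table avoids this factor, at the cost of a larger constant in the latency.

**Theorem 2.** *Let Assumptions 1–3 hold with $\gamma<1$ and constant $L$. There is $c'$, depending only on the data, such that for every $\epsilon\in(0,1/2]$ the algorithm of Appendix B achieves (3) with $K=2$ from arbitrary initial memory. Its latency is at most $c'\log(1/\epsilon)$, and its messages have at most $c'n\log(1/\epsilon)$ bits.*

When $\nu>0$, the replay (7) uses more accurate models for earlier times. This can offset the expansion of an unstable blended dynamics. The next result is a counterpart, without contraction, of Corollary 1 of Kim et al. (2022), which bounds the error for all $t\ge1$.

**Theorem 3.** *Let Assumptions 1–3 hold with*

$$\gamma\rho^{K-1}<1. \tag{9}$$

*Choose $\theta\in(\rho,1)$ and $\nu\in\{1,\dots,K-1\}$ with $\gamma\theta^\nu<1$. Suppose that $\|x_i[0]\|\le R$, and that the solution of (2) with $s[1]=\sum_iq_if_i(0,x_i[0])$ satisfies $\|s[t]\|\le R$ for $t\ge1$. Run the algorithm with $f_i(0,\cdot)$ replaced by the constant $f_i(0,x_i[0])$. For suitable $E,S,Q,T$ and $c$, depending only on $n,\theta,\nu,R$ and the data,*

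$$\|x_i^a[t]-p_is[t]\|\le c\,\theta^a\qquad\text{for all } i \text{ and all } t,a\ge1 .$$

*The message in round $r$ has at most $c(r+1)$ bits.*

**Remark 3.** Under the hypotheses of Theorem 1 or Theorem 3, iteration (1) can diverge for every $K$. Take $W=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}$ and put $\sigma=2^{1-K}$.

For $f_{1,2}(x)=x/2\pm x^3$, the blended map is $s/2$. If $x_{1,2}=\alpha\pm\delta$ with $\alpha,\delta>0$, then (1) gives $\alpha^+\ge\delta^3$ and $\delta^+\ge\sigma\alpha^3$. It diverges whenever $\min\{\alpha,\delta\}>\sigma^{-1/2}$.

For $f_1(x)=2x$ and $f_2=0$, all solutions of (2) are constant, whereas (1) gives $x_1[t+1]=(1+\sigma)x_1[t]$.

The last theorem concerns arbitrary deterministic algorithms in the communication model above. They may use identifiers, full knowledge of the network, and unlimited local computation. In (a) and (c), messages are unrestricted. In (b) and (d), their lengths are prescribed in advance.

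**Theorem 4.** *Fix $\rho\in(0,1)$, $K\ge2$ and a latency $D\ge1$.*

*(a) There is a fixed strongly connected network with positive diagonal weights, satisfying Assumption 1 with $C=2$ and $\chi=1$, on which every algorithm has asymptotic error at least $\rho^{D+1}/2$ for some scalar maps $f_i(t,x)=u_i[t]$ with $|u_i[t]|\le1$.*

*(b) On any network satisfying Assumption 1, suppose that (3) holds for all maps $f_i(t,x)=u_i[t]$ with $\|u_i[t]\|\le1$. If agent $j$ broadcasts $B$ bits per node update, then $B\ge n\log_2\big(2p_iq_j/(3\epsilon)\big)$ for every $i\ne j$.*

*(c) If $\gamma\rho^{K-1}\ge1$, there is a network of the kind in (a) on which every algorithm makes an error of at least $1$ for some scalar maps satisfying Assumptions 2 and 3 with $G=1$, $L=\gamma$ and $M=\gamma+1$. The initial states are zero and $|s[t]|\le\gamma+1$.*

*(d) Let $\gamma>1$, $N=n=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$. Suppose that an algorithm, from zero initial states, keeps the error below $1/2$ for all $t\ge1$ whenever Assumptions 2 and 3 hold with $G=1$, $L=2\gamma$ and $M=2$. Then its message length in round $r$ is not $o(r)$.*

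The networks in (a) and (c) are directed and grow with $D$. These parts show that the exponent in (8) and the threshold (9) are optimal among guarantees stated in terms of the data. They do not exclude better performance on a particular graph.

## 3 Network Synthesis with Examples

To apply the theorems, one writes a desired recursion in the form (2) and assigns $f_i$ to agent $i$. We illustrate this for the three couplings considered by Kim et al. (2022).

### 3.1 Distributed Nonlinear Observer with Metropolis–Hastings Coupling

Let the graphs be undirected, and let their union over every interval of some fixed length be connected. Use Metropolis–Hastings weights with diagonal entries bounded away from zero. Products of such doubly stochastic matrices approach $\mathbf 1\mathbf 1^\top/N$ geometrically, uniformly in the starting time (Nedić and Ozdaglar, 2009). Hence Assumption 1 holds with $p=\mathbf 1$ and $q=\mathbf 1/N$.

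Suppose that sensor $i$ receives bounded measurements $u_i[t]$. Consider an incrementally exponentially stable centralized observer

$$s[t+1]=\varphi(s[t])+\frac1N\sum_iH_i\big(u_i[t]-\psi_i(s[t])\big),$$

with $\varphi$ and $\psi_i$ locally Lipschitz. It is the blended dynamics of $f_i(t,x)=\varphi(x)+H_i(u_i[t]-\psi_i(x))$. By Theorem 1, every sensor eventually reproduces the centralized estimate within $\epsilon$, with latency $O(\log(1/\epsilon))$ and one broadcast per measurement. The measurements need not vary slowly.

### 3.2 Distributed Stock Allocation with PageRank Coupling

Let $W$ be the column-stochastic PageRank matrix of a strongly connected graph, with positive diagonal and score vector $\pi$. Then $q=\mathbf 1/N$ and $p=N\pi$.

Suppose that a common stock $\bar s$ is divided according to $\pi$ in each period. Node $i$ returns $\varphi_i(\pi_i\bar s)$ and adds a bounded supply $u_i[t]$, so that

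$$\bar s[t+1]=\sum_i\big(\varphi_i(\pi_i\bar s[t])+u_i[t]\big).$$

This is (2) for $f_i(t,x)=\varphi_i(x)+u_i[t]$ and $\bar s=Ns$. If all $\varphi_i$ have Lipschitz constant $\gamma<1$, so does $f_s$. Theorem 1 then lets node $i$ compute its share $\pi_i\bar s[t]$ within $\epsilon$, with logarithmic latency and one broadcast per period, without being given $\pi_i$.

### 3.3 Distributed Generation of a Chaotic Orbit with Average Coupling

On a connected undirected graph with degrees $d_i$, let each agent take a fixed convex combination of its own value and its neighbors' mean, with both coefficients positive. Then $p=\mathbf 1$ and $q_i=d_i/\sum_jd_j$.

Let $f_i(x)=b_i\max\{0,\min\{x,1-x\}\}$ with $b_i\ge0$, and suppose that $\bar b=\sum_iq_ib_i\in(1,2]$. The blended dynamics is the tent map of slope $\bar b$. For $x_i[0]\in[0,1]$, Theorem 3 applies with $R=1$ whenever $\bar b\,|\lambda_2|^{K-1}<1$. With linearly growing messages, the agents then follow the particular orbit determined by their initial states for all time. The required $K$ depends on the slopes only through $\bar b$.

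## 4 Conclusion

For incrementally exponentially stable blended dynamics, accuracy does not require many coupling steps per node update. It requires logarithmic latency and logarithmic message length, and both can be attained with a single step. For bounded solutions of unstable blended dynamics, the worst-case number of steps is determined by (9). Compared with multi-step coupling, the method needs more local memory, more function evaluations and more design parameters. We have not optimized its constants.

## Appendix A. Proof of Theorems 1 and 3

Put $\Pi=I-pq^\top$. If $P$ is a product of $a\ge0$ consecutive weight matrices, then $\Pi P=P-pq^\top=(P-pq^\top)\Pi$, and $\|\Pi P\|\le C\rho^a$. We begin with two facts about the coupling step.

**Lemma A.1.** *Suppose that $\|y_i-\omega_i\xi\|\le bh$ for some $\xi\in\mathbb R^n$ and all $i$. If $Q\ge2+2(1+\chi^2)b$, then all messages in the rounded coupling step with mesh $h$ are decoded correctly.*

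*Proof.* Since $\omega_j/\omega_i\le\chi^2$,

$$\|\hat y_j-(\omega_j/\omega_i)y_i\|<h+bh+\chi^2bh\le Qh/2 .$$

In each coordinate, the candidates with the received residue are $Qh$ apart. ∎

**Lemma A.2.** *Let $y^0=0$ and, for $a\ge1$,*

$$u^a=y^{a-1}+b^a,\qquad y^a=u^a+(W_{r+a-1}-I)\lfloor u^a\rfloor_a,\qquad \|b^a\|\le B\theta^a .$$

*Then $q^\top y^a=q^\top u^a=\sum_{j\le a}q^\top b^j$, and*

$$\|\Pi u^a\|,\ \|\Pi y^a\|\le\Lambda(B)\theta^a,\qquad \Lambda(B):=\frac{2C(B+2)}{\theta-\rho}.$$

*The assertions about $u^a$ use the equation for $y^j$ only for $j<a$.*

*Proof.* The first assertion follows from $q^\top(W_r-I)=0$. Let $d^j=\lfloor u^j\rfloor_j-u^j$, so that $\|d^j\|\le\theta^j$. Let $P_j=W_{r+a-1}\cdots W_{r+j-1}$, with $P_{a+1}=I$. Then

$$y^a=\sum_{j=1}^a\big(P_jb^j+(P_j-P_{j+1})d^j\big).$$

Consequently,

$$\|\Pi y^a\|\le C(B+2)\sum_{j=1}^a\rho^{a-j}\theta^j\le \frac{C(B+2)}{\theta-\rho}\,\theta^{a+1}.$$

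Finally, $\|\Pi u^a\|\le\|\Pi y^{a-1}\|+CB\theta^a$. ∎

Apply Lemma A.2 to a run of the scale recursion, with $b^1=\mathbf 1$ and $b^a=0$ for $a>1$. The number broadcast in its $a$-th round is within $\mu\theta^a$ of $p_i$, where $\mu=\Lambda(1/\theta)+1$. It is a multiple of $h_a$ of modulus at most $\chi+\mu$, so it takes $O(a)$ bits. A number outside this format can arise only from arbitrary initial memory, and is replaced by zero.

Clipping does not increase the error. Therefore

$$|\omega_i-p_i|\le\mu\theta^a\quad\text{in the round in which the tables of time } t \text{ reach age } a. \tag{A.1}$$

For $\nu>0$, this holds for all $t$, because $a\le r+1$ in round $r$. For $\nu=0$, it holds for $t\ge2D$, because a fresh run is completed within the first $2D$ rounds and $a\le D$.

We next fix a reference solution with $s[0]=0$ and $\|s[t]\|\le R$. For Theorem 1, take the solution from zero and $R=1+GM(0)/(1-\gamma)$. The bound follows from Lemma 1 with $\zeta\equiv0$. For Theorem 3, take the stated solution and put $s[0]=0$. It solves (2) for the modified maps, and Assumption 2 still holds because the modified $f_s(0,\cdot)$ is constant.

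In both cases $\lambda:=\gamma\theta^\nu<1$. Choose $T$ with $G\lambda^T\le\theta/2$, and define, in this order,

$$\begin{aligned}
&A=1+G/\theta,\qquad R_1=(A+1)R+1,\qquad M_1=M(\chi R_1),\\
&\beta=L(\chi R_1)(\mu R_1+\chi),\qquad \beta'=\Lambda\big((M_1+2\beta)/\theta\big)+\mu M_1,\qquad \kappa=\chi\beta'+\beta,\\
&E=\max\{R,\ 2G\kappa/(1-\lambda)\},\qquad S=\lceil2+8AE\rceil,\qquad Q=\lceil2+4(1+\chi^2)\beta'\rceil .
\end{aligned}$$

Put $e_a=\min\{R,E\theta^a\}$, and consider the statements

- $\mathsf Z(t,a)$: $\ \|z_i^a[t]-s[t]\|\le e_a$ for all $i$;
- $\mathsf M(t,a)$: $\ \|g_{i,t}^a(x)-f_s(t,x)\|\le\kappa\theta^a$ for all $i$ and all $x$ with $\|x-s[t]\|\le Ae_a$.

**Lemma A.3.** *Let $a\ge1$. If (A.1) holds for time $t$, and $\mathsf Z(t,j)$ holds for $0\le j<a$, then $\mathsf M(t,a)$ holds.*

*Proof.* Fix $x$ with $\|x-s[t]\|\le Ae_a$, and let $v_j=\lfloor x\rfloor_j$. For $1\le j\le a$ and every $i$,

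$$\|v_j-z_i^{j-1}[t]\|<h_j+Ae_j+e_{j-1}\le h_j+2AE\theta^j<Sh_j/2 .$$

Thus $v_j$ lies in every agent's window at age $j$, and all agents fill its slot using the same point $v_j$. By (4), formula (6) reads this slot's previous values from the slot of $v_{j-1}$.

Let $\phi_i^j$, $u_i^j$ and $y_i^j$ be the entries of $F_i^j[t]$, $U_i$ and $Y_i^j[t]$ at $v_j$, with $\phi^0=y^0=0$. Then

$$u^j=y^{j-1}+\phi^j-\phi^{j-1}.$$

We have $\|x\|,\|v_j\|\le R_1$. By (A.1), $\|\omega_iv_j-p_ix\|\le(\mu R_1+\chi)\theta^j$. Assumption 3 gives

$$\|\phi_i^j\|\le M_1,\qquad \|\phi_i^j-f_i(t,p_ix)\|\le\beta\theta^j. \tag{A.2}$$

These bounds also hold for the constant maps at $t=0$ in Theorem 3. It follows that $\|\phi^j-\phi^{j-1}\|\le B\theta^j$ with $B=(M_1+2\beta)/\theta$.

Put $\xi^j=q^\top\phi^j$, so that $\|\xi^j\|\le M_1$. Suppose that decoding in these slots was correct at all ages below $j$. Lemma A.2 and (A.1) give

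$$\|u_i^j-\omega_i\xi^j\|\le(\Lambda(B)+\mu M_1)\theta^j=\beta'\theta^j\le2\beta'h_j .$$

By Lemma A.1, decoding is correct at age $j$ too. By induction, it is correct through age $a$, and Lemma A.2 and (A.1) give $\|y_i^a-\omega_i\xi^a\|\le\beta'\theta^a$. By (A.2), $\|\xi^a-f_s(t,x)\|\le\beta\theta^a$. Since $g_{i,t}^a(x)=y_i^a/\omega_i$ and $\omega_i\ge1/\chi$, the claim follows. ∎

Slots far from $s[t]$ may mix different grid points or be decoded wrongly. The proof shows that they never affect the entries that we use.

**Lemma A.4.** *Let $t,a\ge1$ and $\ell=\min\{T,t\}$. If $\mathsf Z(t-\ell,a+\nu\ell-1)$ holds, and $\mathsf M(t-j,a+\nu(j-1))$ holds for $1\le j\le\ell$, then $\mathsf Z(t,a)$ holds.*

*Proof.* If $E\theta^a\ge R$, then $z_i^a[t]=0$ and the claim is immediate. Otherwise, $e_{a'}=E\theta^{a'}$ for all $a'\ge a$.

Write (7) as $\zeta_{j-1}=g_{i,t-j}^{a+\nu(j-1)}(\zeta_j)$ for $j=\ell,\dots,1$. Put $\delta_j=\|\zeta_j-s[t-j]\|$, so that $\delta_\ell\le E\theta^{a+\nu\ell-1}$. We show by downward induction that

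$$\delta_j\le G\gamma^{\ell-j}\delta_\ell+\tfrac12E\theta^{a+\nu j}\le\Big(\frac{G\lambda^{\ell-j}}{\theta}+\frac12\Big)E\theta^{a+\nu j}. \tag{A.3}$$

This is clear for $j=\ell$. Suppose that it holds at all indices $l>j$. Then $\delta_l\le Ae_{a+\nu(l-1)}$ for these indices, so the model bounds apply at the points $\zeta_l$. Lemma 1 gives

$$\delta_j\le G\gamma^{\ell-j}\delta_\ell+G\kappa\sum_{l=j+1}^{\ell}\gamma^{l-1-j}\theta^{a+\nu(l-1)}\le G\gamma^{\ell-j}\delta_\ell+\frac{G\kappa}{1-\lambda}\theta^{a+\nu j}.$$

This proves (A.3), by the choice of $E$.

Now take $j=0$. If $\ell=T$, the choice of $T$ gives $\delta_0\le E\theta^a$. If $\ell=t$, the same bound holds because $\delta_\ell=0$. ∎

The statements $\mathsf Z(t,0)$ and $\mathsf Z(0,a)$ hold by definition. For $\nu>0$, induction on $t$ with Lemmas A.3 and A.4 proves $\mathsf Z(t,a)$ for all $t$ and $a$.

For $\nu=0$, use induction on $a\le D$. Lemma A.3 gives $\mathsf M(t,a)$ for $t\ge2D+(a-1)T$. Lemma A.4 then gives $\mathsf Z(t,a)$ for $t\ge2D+aT$. No initial memory content enters this argument.

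In both cases, $\mathsf Z(t,a)$ and (A.1) for time $t-1$ imply

$$\|x_i^a[t]-p_is[t]\|\le(\chi E+\mu R)\theta^a .$$

This is the bound of Theorem 3. For Theorem 1, it holds for $t\ge(T+2)D$. Assumption 2 supplies the second term of (8) for any other solution.

Each active table contributes $nS^n\lceil\log_2Q\rceil$ bits to a message. At most $D$ tables are coupled per round if $\nu=0$, and at most $r+1$ in round $r$ otherwise. The scale estimate adds $O(D)$ or $O(r+1)$ bits, respectively. This proves both theorems. ∎

## Appendix B. Proof of Theorem 2

Use the reference solution and the bound $R$ from the proof of Theorem 1. Put

$$\theta=\frac{1+\rho}2,\qquad \lambda=\frac{1+\gamma}2,\qquad E'=1+\chi G\Big(R+\frac{L}{\lambda-\gamma}\Big),\qquad V=1+3CLE'+CM(0).$$

Choose $m\ge1$ with $C\rho^mV\le1/4$ and $\theta^m\le\lambda$. Let $J$ be the least positive integer with $E'\lambda^J\le\epsilon$, and let $D=mJ$. Run the scale recursion with restarts every $D$ rounds.

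The algorithm has $J$ stages for each $t$. Set $y^0[t]=0$. Stage $l\in\{0,\dots,J-1\}$ begins in round $t+lm$ with

$$u_i=y_i^l[t+1]+f_i(t,y_i^l[t])-f_i(t,y_i^{l-1}[t]),$$

where the last term is omitted for $l=0$. It performs $m$ rounded coupling steps with mesh $h=(1-\rho)\lambda^l/(8C)$ and calls the result $y^{l+1}[t+1]$. All inputs are available when the stage begins, with the values $y^l[0]$, $l\ge1$, arbitrary. The output $x_i[t]=y_i^J[t]$ has latency $D$.

We prove by induction on $l$ that, for $t\ge2D+l$,

$$\|\Pi y^l[t]\|\le\lambda^l,\qquad q^\top y^l[t]=\sum_iq_if_i(t-1,y_i^{l-1}[t-1]), \tag{B.1}$$

where the identity is asserted only for $l\ge1$. The case $l=0$ is trivial.

Assume (B.1) up to level $l$. The sequence $q^\top y^j[t-l+j]$, $j=0,\dots,l$, starts at zero. It satisfies (2) with an error of at most $L\lambda^j$ in its step from $j$ to $j+1$. Lemma 1 therefore gives

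$$\|y_i^l[t]-p_is[t]\|\le\lambda^l+\chi G\Big(\gamma^lR+L\sum_{j<l}\gamma^{l-1-j}\lambda^j\Big)\le E'\lambda^l. \tag{B.2}$$

The same bound holds at the lower levels.

By (B.1), the input of stage $l$ has weighted sum $\xi:=q^\top u=\sum_iq_if_i(t,y_i^l[t])$. By (B.2), $\|\xi\|\le M_2:=M(0)+L(\chi R+E')$. Also $\|\Pi u\|\le V\lambda^l$. For $l=0$ this follows from $\|u\|\le M(0)$. For $l\ge1$ it follows from

$$\|\Pi u\|\le\lambda^l+CLE'(\lambda^l+\lambda^{l-1})$$

and $\lambda\ge1/2$.

After $j$ correctly decoded steps, the current vector $y$ still has $q^\top y=\xi$. Expanding as in Lemma A.2 gives

$$\|\Pi y\|\le C\rho^jV\lambda^l+\frac{2Ch}{1-\rho}=\Big(C\rho^jV+\frac14\Big)\lambda^l .$$

Since $|\omega_i-p_i|\le\mu\theta^D\le\mu\lambda^l$, we get $\|y_i-\omega_i\xi\|\le bh$ with

$$b=\frac{8C(CV+1+\mu M_2)}{1-\rho}.$$

Take $Q=\lceil2+2(1+\chi^2)b\rceil$. By Lemma A.1, the next step is also decoded correctly. After $m$ steps, $\|\Pi y\|\le\lambda^l/2\le\lambda^{l+1}$, which completes the induction.

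Now (B.2) with $l=J$, together with Assumption 2, gives (3) for every solution. At most $D$ stages are active in a round, so a message has at most $Dn\lceil\log_2Q\rceil+O(D)$ bits. Finally, $D=O(\log(1/\epsilon))$, and all constants depend only on the data. ∎

## Appendix C. Proof of Theorem 4

Parts (a) and (c) use a lazy version of the winning-streak chain (Levin and Peres, 2017). Number the agents $0,\dots,N-1$, and let $\mathbf e_i$ be the unit vectors. Choose $\alpha\in(0,1)$ with $(1-\alpha)^{N-1}=1/2$. Let row $i$ of $P$ be $\alpha\mathbf e_i^\top+(1-\alpha)\mathbf e_{\min\{i+1,N-1\}}^\top$, and set

$$W=(1-\rho)\mathbf 1\mathbf e_0^\top+\rho P .$$

This matrix is row-stochastic and irreducible, with positive diagonal. Information from agent $i$ needs $i$ rounds to reach agent $0$.

If a row vector $y$ has sum zero, then $yW=\rho yP$, which again has sum zero. Applying this to $(\mathbf e_i-q)^\top$ gives $\|W^a-\mathbf 1q^\top\|\le2\rho^a$. Moreover, $q^\top=(1-\rho)\sum_{a\ge0}\rho^a\mathbf e_0^\top P^a$. For $a\ge l$, the row $\mathbf e_0^\top P^a$ has mass at least $(1-\alpha)^l$ on the indices $i\ge l$. Hence

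$$\sum_{i\ge l}q_i\ge\rho^l/2,\qquad 0\le l\le N-1. \tag{C.1}$$

**(a)** Take $N=D+2$. Let $f_{N-1}(t,x)=u[t]\in\{-1,1\}$, and let the other maps vanish. Then $s[t+1]=q_{N-1}u[t]$, while $x_0[t+1]$ depends only on $u[0],\dots,u[t-1]$. Choose $u[t]$ recursively so that $u[t]\,x_0[t+1]\le0$. By (C.1), the error is at least $\rho^{D+1}/2$ at every time.

**(b)** Let only $f_j(t,x)=u[t]$ be nonzero, so that $p_is[t+1]=p_iq_ju[t]$. Choose a grid $\mathcal U\subset[-1,1]^n$ with spacing $3\epsilon/(p_iq_j)$ and $|\mathcal U|\ge(2p_iq_j/(3\epsilon))^n$. Draw the $u[t]$ independently and uniformly from $\mathcal U$.

For fixed initial memory, the outputs of agent $i$ are functions of the bits broadcast by agent $j$. If its errors at times $t_0+1,\dots,t+1$ are below $3\epsilon/2$, then the first $B(t+D)$ bits determine $u[t_0],\dots,u[t]$. This event has probability at most

$$2^{B(t+D)}\,|\mathcal U|^{-(t-t_0+1)} .$$

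If $2^B<|\mathcal U|$, this tends to zero as $t\to\infty$. A union over $t_0$ shows that (3) fails almost surely. Hence $2^B\ge|\mathcal U|$.

**(c)** Here $\gamma>1$. Choose an integer $T\ge2\rho^{-D-1}$, put $l_\tau=D+1+k(T-1-\tau)$ for $0\le\tau<T$, and take $N=l_0+1$. For a sign $\sigma$, let

$$f_i(\tau,x)=\gamma\operatorname{sat}(x)+u_i[\tau],$$

where $\operatorname{sat}$ clips to $[-1,1]$. Set $u_i[\tau]=\sigma$ if $\tau<T$ and $i\ge l_\tau$, and $u_i[\tau]=0$ otherwise. These maps have the stated bounds.

Only $l_\tau-1$ rounds pass between the release of $u[\tau]$ and the output $x_0[T]$. This output therefore does not depend on $\sigma$.

For $\sigma=1$, the solution is nonnegative, and once it reaches $1$ it stays at least $1$. If it were still below $1$ at time $T$, no saturation would have occurred, and (C.1) would give

$$s[T]\ge\frac{\rho^{D+1}}2\sum_{j=0}^{T-1}(\gamma\rho^k)^j\ge1,$$

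a contradiction. Thus $s[T]\ge1$, and by symmetry $s[T]\le-1$ for $\sigma=-1$. One of the two errors is at least $1$.

**(d)** We use the standard fooling-set argument for equality (Kushilevitz and Nisan, 1997). Fix $T\ge1$. Let $v$ and $v'$ be sequences whose entries at $t=0,\dots,T-1$ are multiples of $\gamma^{-T}$ in $[0,1]$, and whose other entries are zero. There are at least $\gamma^{T^2}$ such sequences. For $x=(x^{(1)},x^{(2)})$, put

$$f_1(t,x)=(2v_t,\,0),\qquad f_2(t,x)=\Big(0,\ 2\min\big\{1,\max\{\gamma|x^{(2)}|,\,|x^{(1)}-v'_{t-1}|\}\big\}\Big).$$

These maps have the stated bounds, and $f_s(t,\cdot)$ is $\gamma$-Lipschitz.

If $v=v'$, then $s^{(2)}\equiv0$. If $v_t\ne v'_t$ for some $t$, then $s^{(2)}[t+2]\ge\gamma^{-T}$, and hence $s^{(2)}[2T+1]=1$. So agent $1$ decides whether $v=v'$ within $2kT+D$ rounds.

Suppose that two distinct pairs $(v,v)$ and $(v',v')$ produced the same messages in these rounds. By induction on the rounds, $(v,v')$ would produce them too. Agent $1$ would then give the same output on $(v,v)$ and $(v,v')$, which is impossible.

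The two agents must therefore send at least $T^2\log_2\gamma$ bits in the first $2kT+D$ rounds, for every $T$. Messages of length $o(r)$ would total only $o(T^2)$ bits. ∎
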